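# An Adaptive Pilot Model That Learns the Crossover Model from the Error Display Alone: Theory and Performance Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper presents an adaptive pilot model that sees only the tracking error and makes the closed loop follow the exact crossover model. The plant is linear, time invariant, single-input single-output, minimal and strictly proper. Its order, coefficients and input delay are unknown, and the delay may take any positive value for which the crossover model is stable. The reference is unmeasured, fixed in advance, and bounded together with its derivatives up to the relative degree of the plant. If all plant zeros and all nonzero plant poles lie in the open left half plane, then, for all initial conditions and with probability one, the state and input are bounded and the model following error is $O((\log\log t/t)^{1/4})$. The pilot uses a vanishing random remnant. We also prove that the condition on the plant is necessary, that no deterministic pilot covers this class of plants, and that no pilot guarantees a smaller order of error over the class.

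## I. INTRODUCTION

Human operators can take control of an unfamiliar vehicle and adjust to it. In a compensatory task they do so while watching a single signal, the difference between the target and the vehicle output. The crossover model summarizes the outcome: near the crossover frequency, the operator and the vehicle together behave like an integrator with a delay. The part of the operator's action that a linear description leaves unexplained is called the remnant [2].

Adaptive control offers a way to model this adjustment. In [1], Tohidi and Yildiz construct a pilot model from the adaptive posicast controller of [3], [4]. Their main theorem states that, for given initial conditions and all sufficiently small delays, the signals are bounded and the state converges to that of a rational approximation of the crossover model. The delay and the order are known, matching conditions are assumed, and both the full state and the reference are measured. The participants in their experiments, however, use a compensatory display. In [5], an adaptive pilot model with reaction delay is developed for adaptively controlled vehicles.

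The small delay restriction has been removed in other settings. In [6], a globally stable adaptive controller is given for a known delay. In [7], global tracking is obtained with unknown delay and parameters when the plant and actuator states are measured. Without the actuator state, the delay-adaptive results of [8], [9] are local. These designs measure the plant output or state itself. A compensatory display is harder, because an unknown signal that never decays is added to the only measurement.

Random test signals are a known remedy for such disturbances in discrete time [10], and vanishing excitation is classical in stochastic adaptive control [11]. In [12], [13], regret bounds are obtained for unknown, partially observed, discrete time plants that are stable or come with a stabilizing controller. For adversarial disturbances and strongly convex costs, the bound in [13] is $\sqrt T$ up to logarithmic factors. Such bounds concern a cumulative cost and do not give pointwise convergence to a prescribed model.

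In this paper, we obtain boundedness and asymptotic model following, the conclusions of [1], from the error display alone. The result is global and holds almost surely. It uses the exact crossover model and covers every positive delay for which that model is stable. It needs no matching condition, no excitation from the reference, and no knowledge of the delay, order, gain sign or parameter bounds. It requires a sufficiently smooth bounded reference and a minimum phase plant that is stable apart from integrators (Theorem 1).

Three converses complete the result. No other plant can be handled from this display, even if it is known (Theorem 2). Randomization cannot be removed (Theorem 3). The rate $(\log\log t/t)^{1/4}$ is of optimal order over the class (Theorem 4). To our knowledge these results are new, although the exponent $1/4$ is the pointwise counterpart of $\sqrt T$ regret. We also treat the rational reference model of [1] under any unknown positive delay (Corollary 1 and Proposition 1).

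Several ideas are borrowed. Correlation with a vanishing test signal follows [10], [11], and the search through a dense set of controllers follows [14]. The rate lower bound combines parameter changes that the ideal closed loop cannot detect, as in [15], with an iterated logarithm argument in the spirit of [16].

Section II states the problem, and Section III describes the plant parameters. The pilot and its stability analysis are in Section IV. Section V proves the converses, and Section VI summarizes the paper.

## II. PROBLEM STATEMENT

As in [1], the neuromuscular and vehicle dynamics are combined into one system,
$$\dot x(t)=Ax(t)+Bu(t-\tau),\qquad y(t)=Cx(t),\qquad t\ge0, \tag{1}$$
which we call the plant. Here $x\in\mathbb R^n$, and $u$ and $y$ are scalars. The initial data are $x(0)$ and a bounded measurable input on $[-\tau,0)$. The transfer function is
$$Y(s)=\frac{b(s)}{a(s)}e^{-\tau s},\qquad a(s)=s^\kappa a_1(s),\quad a_1(0)\neq0.$$
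The polynomial $a$ is monic of degree $n$. The polynomial $b$ has degree $m<n$ and leading coefficient $\beta$. The relative degree is $\nu=n-m$.

**Assumption 1.** The triple $(A,B,C)$ is controllable and observable.

For a prescribed crossover frequency $\omega_c>0$, the crossover model is
$$\dot y_m(t)=\omega_c\big(r(t-\tau)-y_m(t-\tau)\big),\qquad t\geq\tau, \tag{2}$$
with $y_m=0$ on $[0,\tau]$. Thus $y_m=Gr$, where
$$G(s)=\frac{\omega_ce^{-\tau s}}{s+\omega_ce^{-\tau s}},\qquad S(s)=1-G(s).$$
Transfer functions act on signals with zero initial conditions. We write $z=y-y_m$.

**Assumption 2.** $0<\omega_c\tau<\pi/2$.

For $\tau>0$, this condition is necessary and sufficient for exponential stability of (2) [17].

Let $\mathcal R_p$ be the set of signals $r$ for which $r,\dots,r^{(p-1)}$ are bounded and Lipschitz on $[0,\infty)$. The display shows only $e=r-y$.

A *compensatory pilot* is a jointly measurable rule that computes $u(t)$ from $t$, the record of $e$ on $[0,t]$ and a random seed. It must give a locally bounded $u$ whenever $e$ is continuous. The plant, the reference and the initial data do not depend on the seed. A pilot that uses no seed is *deterministic*. Since $\tau>0$, the closed loop has a unique solution, obtained in steps of length $\tau$.

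The objective is to keep $x$ and $u$ bounded and achieve $z(t)\to0$, with one pilot that knows only $\omega_c$. We call the plant *admissible* if $a_1$ and $b$ are Hurwitz, that is, all their roots have negative real parts. Any number of integrators is allowed.

**Remark 1.** In [1], (2) is replaced by
$$\dot x_m(t)=A_mx_m(t)+B_mr(t-\tau), \tag{3}$$
with $A_m$ Hurwitz and $B_m\ne0$. It is assumed that, for some $K_x$ and $K_r$,
$$A+BK_rK_x=A_m,\qquad BK_r=B_m. \tag{4}$$
Theorem 1 does not use (3) or (4). We return to them in Section IV-D.

## III. PLANT PARAMETERS

An admissible plant satisfying Assumptions 1 and 2 is described by its type $(n,m,\kappa)$, its delay, and the free coefficients of $a_1$ and $b$. The plants of each type form an open subset of a Euclidean space. Let $\Theta$ be the disjoint union of these sets.

We write $\theta$ for the true plant, $\hat\theta$ for a model, and $Y_{\hat\theta}$ for the transfer function of the model. Within a type, $|\hat\theta-\theta|$ is the Euclidean distance truncated at $1$. Between different types it equals $1$.

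Fix nonempty compact sets $\Theta_1\subset\Theta_2\subset\cdots$ with union $\Theta$, and a dense sequence $\vartheta_1,\vartheta_2,\dots$ in $\Theta$. For a positive integer $\ell$, called the level, define the test points $s_l=\ell+1/l$, $l\geq1$.

**Lemma 1.** *For every $\theta\in\Theta$ and every level $\ell$, there are $k_0$ and $\gamma>0$ such that*
$$\max_{l\le k_0}|Y_{\hat\theta}(s_l)-Y_\theta(s_l)|\ge\gamma|\hat\theta-\theta|\qquad\text{for all }\hat\theta\in\Theta_\ell .$$

*Proof.* Suppose that a tangent vector $(\tau',a',b')$ at $\theta$ is annihilated by the differentials of all the values $Y_\theta(s_l)$. Then the polynomial
$$-\tau'sab+b'a-a'b$$
has infinitely many roots, so it is zero. Only its first term can have degree $n+m+1$, so $\tau'=0$. Since $a$ and $b$ are coprime and $\deg a'<n$, it follows that $a'=b'=0$. Hence finitely many test points already give an injective differential. This proves the inequality in an open neighborhood of $\theta$.

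Distinct elements of $\Theta$ have distinct transfer functions, because a nontrivial delay is not rational and the coprime representation with monic denominator is unique. These functions are analytic for $\operatorname{Re}s>0$, where the test points accumulate. Thus each $\hat\theta\ne\theta$ differs from $\theta$ at some test point. The part of $\Theta_\ell$ outside the neighborhood is compact, so finitely many test points give a positive lower bound there. ∎

## IV. PILOT CONTROL DECISION COMMAND

### A. The command

Let $D=d/dt$. By the controllable canonical form, there is a scalar signal $\zeta$ with
$$a(D)\zeta(t)=u(t),\qquad y(t)=b(D)\zeta(t-\tau).$$
The vector $Z(t)=(\zeta,\dots,\zeta^{(n-1)})(t)$ is an invertible linear function of $x(t+\tau)$. The polynomial
$$q(s)=a(s)-\beta^{-1}s(s+1)^{\nu-1}b(s)$$
has degree less than $n$. The ideal command is
$$F^*(t)=q(D)\zeta(t)+\frac{\omega_c}{\beta}(1+D)^{\nu-1}e(t). \tag{5}$$
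For any input, define $\delta=u-F^*$ and $\sigma=Db(D)\zeta-\omega_ce$. Substitution gives, for almost every $t\ge0$,
$$(1+D)^{\nu-1}\sigma=\beta\delta,\qquad \dot y(t+\tau)=\omega_ce(t)+\sigma(t). \tag{6}$$
Subtracting (2), we obtain
$$\dot z(t+\tau)=-\omega_cz(t)+\sigma(t). \tag{7}$$

The command (5) needs the plant, its future state and derivatives of the display. We replace it with a causal expression. Given a model $\hat\theta$, whose quantities carry hats, let $\hat\zeta$ solve $\hat a(D)\hat\zeta=u$ from time $0$ with zero initial conditions.

If the plant has integrators, $\hat\zeta$ can contain a polynomial drift, which is removed by interpolation. Let $\Pi_tf$ be the polynomial of degree less than $\hat\kappa$ that agrees with $f$ at $t/\hat\kappa,2t/\hat\kappa,\dots,t$. Set $\Pi_t=0$ if $\hat\kappa=0$. For $h\in(0,1]$, let $\nabla_he(t)=(e(t)-e(t-h))/h$, with $e=0$ at negative times. For $t\ge1$, define
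$$F_{\hat\theta,h}(t)=\big[\hat q(D)(\hat\zeta-\Pi_t\hat\zeta)\big](t)+\frac{\omega_c}{\hat\beta}(1+\nabla_h)^{\hat\nu-1}e(t). \tag{8}$$
The polynomial $\Pi_t\hat\zeta$ is held fixed when $\hat q(D)$ is applied.

### B. The adaptive laws

Let $\varepsilon_1,\varepsilon_2,\dots$ be independent fair signs. For $t\geq3$ and integers $k\ge3$, set
$$\rho(t)=\Big(\frac{\log\log t}{t}\Big)^{1/4},\qquad \rho_k=\Big(\frac{\log k}{2^k}\Big)^{1/4}.$$
The pilot monitors
$$W(t)=1+\sup_{0\le t'<t}\big(|u(t')|+|e(t')|\big),\qquad W(0)=1.$$

The input is zero on $[0,1)$. The pilot then works in rounds $i=1,2,\dots$, which begin at integer times $T_i$, with $T_1=1$. The levels of successive rounds are $1;\,1,2;\,1,2,3;\dots$, so each level occurs infinitely often. A round of level $\ell$ proceeds as follows.

*Initialization.* Set $M_i=iW(T_i)$. Let $k_i$ be the least $k\ge3$ such that
$$M_i\sqrt{\rho_k}\le 1/i. \tag{9}$$
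Set $\theta_{k_i}=\vartheta_\ell$. The round consists of consecutive epochs $k=k_i,k_i+1,\dots$. Epoch $k$ has length $2N$, where $N=2^k$.

*Command.* During epoch $k$, apply
$$u(t)=F_{\theta_k,\rho_k}(t)+\rho_k\varepsilon_{\lfloor t\rfloor}. \tag{10}$$
The second term is the remnant. Given $e$, (10) is a linear Volterra equation for $u$ with a locally bounded kernel, so it has a unique locally bounded solution.

*Update.* Suppose the epoch is $[T,T+2N)$. At its end, compute
$$U_j(s)=s\int_0^Ne^{-s\eta}u(j+\eta)\,d\eta,\qquad \bar U(s)=\frac1{N\rho_k}\sum_{j=T}^{T+N-1}\varepsilon_jU_j(s).$$
Define $E_j$ and $\bar E$ in the same way from the display $e$. Set
$$J_k(\hat\theta)=\max_{l\le k}\big|\bar E(s_l)+Y_{\hat\theta}(s_l)\bar U(s_l)\big|,\qquad \theta_{k+1}=\arg\min_{\Theta_\ell}J_k, \tag{11}$$
with ties broken lexicographically.

*Tests.* The next round begins at the first integer time $t>T_i$ at which either $W(t)>M_i$, or an epoch ends without satisfying both
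$$\min_{l\le k}\bar U(s_l)\ge\tfrac12\qquad\text{and}\qquad J_k(\theta_{k+1})\le\sqrt{\rho_k}. \tag{12}$$

Note that $T_i\ge i$. Also, (9) holds for all $k\ge k_i$, and it gives $\rho_{k_i}\le i^{-4}$. Thus $k_i\to\infty$ uniformly over all realizations.

### C. Stability analysis

Fix $\theta\in\Theta$, $r\in\mathcal R_\nu$ and the initial data. The letter $c$ denotes constants that may depend on these, but not on the input, the time or the round.

Choose $L$ so that $A-LC$ is Hurwitz. Since $\dot x=(A-LC)x+L(r-e)+Bu(t-\tau)$, we have $|x(t)|\le cW(t)$. Integrating (1) over one more delay interval bounds $Z(t)$, and differentiating the output bounds the derivatives of $e$. Thus
$$|x(t)|+|Z(t)|+\sum_{j=0}^{\nu}|e^{(j)}(t)|\le cW(t), \tag{13}$$
where the highest derivative is understood almost everywhere. In particular, $|\delta(t')|\le cW(t)$ for $t'<t$.

The next two lemmas hold for every locally bounded input.

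**Lemma 2.** *We have $W(t)\le c\,(1+\sup_{t'<t}|\delta(t')|)$. If $\delta(t)=O(\rho(t))$, then $z(t)=O(\rho(t))$.*

*Proof.* Let $\bar\delta=1+\sup_{t'<t}|\delta(t')|$. The initial values in (6) and (7) are fixed by $r$ and the initial data. The first equation in (6) bounds $\sigma,\dots,\sigma^{(\nu-1)}$ by $c\bar\delta$ on $[0,t)$. Stability of (7) then bounds $z$, and hence $y$, by $c\bar\delta$ on $[0,t+\tau)$.

Differentiating the second equation in (6) gives the same bound, successively, for $\dot y,\dots,y^{(\nu-1)}$. Since $b$ is Hurwitz, the equation $b(D)\zeta(t')=y(t'+\tau)$ and its first $\nu-1$ derivatives bound $Z$ by $c\bar\delta$ on $[0,t)$. This bounds $e$, $F^*$ and $u=F^*+\delta$.

The second claim follows from (6) and (7), because convolution with an exponentially decaying kernel preserves the order $O(\rho)$. ∎

**Lemma 3.** *For $\hat\theta$ in a neighborhood of $\theta$, $h\in(0,1]$ and $t\ge\nu$,*
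$$|F_{\hat\theta,h}(t)-F^*(t)|\le c\big(|\hat\theta-\theta|+h+1/t\big)W(t).$$

*Proof.* Take a compact neighborhood of $\theta$ within its type. On it, the equations $\hat a_1(D)f=0$ are uniformly exponentially stable. Let $f_1$ solve
$$\hat a_1(D)f_1=(a_1-\hat a_1)(D)\zeta$$
with zero initial conditions. By (13), stability, and differentiation of this equation, $f_1,\dots,f_1^{(n-1)}$ are bounded by $c|\hat\theta-\theta|W(t)$ on $[0,t]$.

We have $\hat a(D)(\zeta+f_1)=u$. Hence $\hat\zeta-\zeta-f_1$ solves $\hat a(D)f=0$, with initial values bounded by $c$. Therefore
$$\hat\zeta=\zeta+f_1+f_2+f_3,$$
where $f_3$ is a polynomial of degree less than $\kappa$, and $f_2,\dots,f_2^{(n-1)}$ are bounded by $ce^{-\lambda t}$ for a fixed $\lambda>0$.

Interpolation reproduces $f_3$, so $f_3$ cancels in (8). If $\kappa\ge1$, then $\hat q(0)=0$, so only derivatives of order $j\geq1$ of the interpolant appear. Rescaling time gives
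$$|(\Pi_tf)^{(j)}(t)|\le ct^{-j}\sup_{[0,t]}|f|.$$
Applying this to $f=\zeta+f_1+f_2$, we find that the first term of (8) differs from $q(D)\zeta(t)$ by at most $c(|\hat\theta-\theta|+1/t)W(t)$.

Finally, (13) gives $|\nabla_h^je(t)-e^{(j)}(t)|\le chW(t)$ for $j\le\nu-1$. This bounds the error in the second term. ∎

**Theorem 1.** *Let the plant (1) be admissible and satisfy Assumptions 1 and 2. Fix any $r\in\mathcal R_\nu$ and any initial data. Under the compensatory pilot (8)–(12), which depends only on $\omega_c$, the following hold with probability one. There are finitely many rounds, $x$ and $u$ are bounded, and*
$$y(t)-y_m(t)=O\Big(\big(\log\log t/t\big)^{1/4}\Big).$$
*In the last round, $|\theta_k-\theta|=O(\rho_k)$. The implied constants may depend on the realization.*

*Proof.* The proof has five steps. Probabilities for an epoch are conditional on the past at its start. They refer to the run in which (10) is applied for the whole epoch, which agrees with the actual run until the round ends.

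**Step 1** We show that, with probability at least $1-2k^{-3}$, either $W(T+2N)>M_i$ or
$$J_k(\theta)\le c_1M_i\rho_k. \tag{14}$$
For $s\ge1$, define
$$\Psi_s(t)=sC(sI-A)^{-1}\Big(x(t)+B\int_{-\tau}^0e^{-s(\eta+\tau)}u(t+\eta)\,d\eta\Big).$$
Since $A$ has no positive eigenvalue, (13) gives $|\Psi_s(t)|\le cW(t)$, uniformly in $s\geq1$.

Multiply (1) at time $j+\eta$ by $e^{-s\eta}$ and integrate by parts over $[0,N]$. This yields
$$E_j(s)+Y_\theta(s)U_j(s)=R_j(s)-\Psi_s(j)+e^{-sN}\Psi_s(j+N), \tag{15}$$
where $R_j$ is formed from $r$ in the same way as $U_j$ is formed from $u$.

The number $R_j(s)$ does not depend on the signs of the epoch. Both $\Psi_s(j)$ and $W(j)$ depend only on signs preceding $\varepsilon_j$. Hence
$$\varepsilon_j\big(R_j(s)-\Psi_s(j)\big)\mathbf 1\{W(j)\le M_i\}$$
are martingale differences bounded by $cM_i$. By the Azuma–Hoeffding inequality [18], their sum exceeds $cM_i\sqrt{8N\log k}$ in modulus with probability at most $2k^{-4}$.

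Take a union bound over the $k$ test points. If $W(T+2N)\le M_i$, the last term of (15) is at most $cM_ie^{-N}$. Since $e^{-N}\le\sqrt{\log k/N}=\rho_k^2$, division by $N\rho_k$ gives (14).

**Step 2** We show that accurate models keep the signals below the threshold. Suppose all models used in round $i$ up to time $t$ are within $\gamma_0$ of $\theta$. For small $\gamma_0$ and $i\geq\nu$, Lemma 3 gives
$$|\delta(t')|\le c(\gamma_0+\rho_{k_i}+1/i)W(t)+1,\qquad T_i\le t'<t.$$
Before $T_i$, we have $|\delta|\le cW(T_i)$. Substitute these bounds into Lemma 2. If $\gamma_0$ is small and $i$ is large, the term containing $W(t)$ can be absorbed on the left. Thus, for every choice of the signs,
$$W(t)\le cW(T_i)\le M_i. \tag{16}$$
We choose $\gamma_0$ and the lower bound on $i$ so that this argument also applies with $r=0$ and zero initial data.

**Step 3** Under the hypotheses of Step 2, we show that the first test in (12) fails with probability at most $32k\rho_k$, provided that the level is at least a constant $s^*$.

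Within an epoch the loop is linear, so
$$u=u^0+\rho_k\sum_j\varepsilon_jg_j,$$
where $u^0$ does not depend on the signs of the epoch. Here $g_j$ is the input of the loop with $r=0$ and zero initial data. It vanishes before time $j$, and then obeys (10) with the remnant replaced by $\mathbf 1_{[j,j+1)}$. The argument of Step 2 gives $|g_j|\le c$.

In this loop, for $0\le\eta<\min(1,\tau)$, the display is zero up to time $j+\eta$. Up to that time, $\hat\zeta,\dots,\hat\zeta^{(n-1)}$ are bounded by $c\eta$. By (8),
$$g_j(j+\eta)\ge1-c\eta. \tag{17}$$
Since $|g_j|\le c$, a larger constant makes (17) valid for the rest of the epoch. Consequently
$$\mathbb E\bar U(s)\ge1-e^{-sN}-c/s\ge\tfrac34\qquad\text{for }s\ge s^*.$$

Next write $U_j=U_j^0+\sum_{j'}v_{jj'}\varepsilon_{j'}$. By (16),
$$(U_j^0)^2+\sum_{j'}v_{jj'}^2=\mathbb EU_j^2\le M_i^2.$$
The signs and their products in distinct pairs are orthonormal. Thus $\sum_j\varepsilon_jU_j$ has variance at most $2NM_i^2$. Using (9),
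$$\operatorname{Var}\bar U(s)\le\frac{2M_i^2}{N\rho_k^2}\le2M_i^2\rho_k^2\le2\rho_k.$$
Chebyshev's inequality and a union bound prove the claim.

**Step 4** We show that some round never ends. Whenever the first test in (12) holds and $k\ge k_0$, Lemma 1 gives
$$\gamma|\theta_{k+1}-\theta|\le2\big(J_k(\theta_{k+1})+J_k(\theta)\big). \tag{18}$$
Fix a level $\ell\ge s^*$ with $\theta\in\Theta_\ell$ and $|\vartheta_\ell-\theta|<\gamma_0$. Consider a round of this level with $i$ large.

Suppose that its models up to $\theta_k$ are within $\gamma_0$ of $\theta$. By (16), the threshold is not crossed in epoch $k$. If (14) and the first test hold, then (9) and (11) give
$$J_k(\theta_{k+1})\le J_k(\theta)\le(c_1/i)\sqrt{\rho_k}\le\sqrt{\rho_k}.$$
So the second test holds as well. By (18), $|\theta_{k+1}-\theta|\le4\sqrt{\rho_k}/\gamma<\gamma_0$.

By induction, the probability that the round ever ends, given the past at its start, is at most
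$$\sum_{k\ge k_i}\big(2k^{-3}+32k\rho_k\big)\le\tfrac12.$$
This level occurs infinitely often in the list of levels. Hence the probability of infinitely many rounds is zero.

**Step 5** We establish the rate in the last round, whatever its level. Apply Step 1 and the Borel–Cantelli lemma for each fixed $i$. Almost surely, if round $i$ never ends, then (14) holds for all large $k$.

In that round $W\le M_i$, so $u$ and $x$ are bounded. The tests (12) always hold, so (18) gives $\theta_k\to\theta$. Since $\Theta_\ell$ is compact, $\theta\in\Theta_\ell$. It follows that $J_k(\theta_{k+1})\le J_k(\theta)$, and (18) improves to $|\theta_{k+1}-\theta|=O(\rho_k)$.

During epoch $k$, the time $t$ is comparable to $2^k$, so $\rho_{k-1}$ and $\rho_k$ are comparable to $\rho(t)$. Lemma 3 and (10) give $\delta=O(\rho)$. Lemma 2 then gives $z=O(\rho)$. ∎

**Remark 2.** The first order example in [1] has $Y(s)=4(s+3)e^{-0.3s}/((s+1)(s+2))$, $\omega_c\tau=1.35$, and a sum of sinusoids as its reference. It satisfies the hypotheses of Theorem 1.

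**Remark 3.** The pilot stores its past input and solves a nonconvex problem at each update. No bound on its transient is claimed. The auxiliary signal $\hat\zeta$ may drift when the plant has integrators, but this drift cancels in (8).

### D. The rational reference model

The same adaptive laws give the state convergence of [1] from the error display, when the plant is stable.

**Corollary 1.** *Let Assumption 1 and (4) hold, and let $A$ be Hurwitz. There is a compensatory pilot, depending only on $(A_m,B_m,C)$, with the following property. For every $\tau>0$, every bounded continuous $r$ and all initial data, almost surely $x$ and $u$ are bounded and $x-x_m=O(\rho)$.*

*Proof.* For $\hat\theta=(\hat\tau,\hat K_x,\hat K_r)$ with $\hat\tau>0$ and $\hat K_r\ne0$, put
$$\hat A=A_m-B_m\hat K_x,\qquad \hat B=B_m/\hat K_r. \tag{19}$$
Let $\Theta$ be the open set where $\hat A$ is Hurwitz and $(\hat A,C)$ is observable. Let $\dot{\hat x}=\hat A\hat x+\hat Bu$, with $\hat x=0$ for $t\le0$. Replace (5) and (8) by
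$$F^*(t)=K_r\big(K_xx(t+\tau)+r(t)\big),\qquad F_{\hat\theta}(t)=\hat K_r\big(\hat K_x\hat x(t)+C\hat x(t-\hat\tau)+e(t)\big).$$

The pair $(A_m,B_m)$ is controllable. Hence $\hat K_x\mapsto\hat a$ is an affine bijection onto the monic polynomials of degree $n$. Also $\hat b=C\operatorname{adj}(sI-A_m)B_m/\hat K_r$. The parametrization is therefore an injective immersion into delays and coprime pairs, and the proof of Lemma 1 applies.

For $t\ge\tau$, we have $\dot x=A_mx+B_mr(t-\tau)+B\delta(t-\tau)$. This gives Lemma 2 with $x-x_m$ in place of $z$.

As before, $|x(t)|+|x(t+\tau)|\le cW(t)$. For $\hat\theta$ near $\theta$, stability of $\hat A$ gives
$$|\hat x(t)-x(t+\tau)|\le c(|\hat\theta-\theta|+e^{-\lambda t})W(t),\qquad|\hat x(t-\hat\tau)-\hat x(t-\tau)|\le c|\hat\tau-\tau|W(t).$$
Since $r=e+Cx$, Lemma 3 follows for $t\ge\tau+1$.

The new command is linear in $(u,e)$. It satisfies (17), because $\hat x=O(\eta)$ at time $\eta$ after the start of a pulse. Steps 1–5 now apply. ∎

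With the measurements assumed in [1], unstable plants are allowed and no remnant is needed. The following elementary argument uses finite time identification from a discontinuous input, an idea found in [19].

**Proposition 1.** *Let $(A,B)$ be controllable and satisfy (4). Suppose that $x$ and a bounded continuous $r$ are measured. A deterministic controller depending only on $(A_m,B_m)$ keeps $x$ and $u$ bounded and makes $x-x_m$ converge to zero exponentially, for every unknown $\tau>0$ and all initial data.*

*Proof.* In round $i$, starting at an integer time $T$, apply $u=0$ on $[T,T+i)$ and $u=1$ on $[T+i,T+2i)$. Look for a model (19), with $0<\hat\tau<i$, such that
$$\dot x=\hat Ax+\hat Bu(t-\hat\tau) \tag{20}$$
almost everywhere on $[T+i,T+2i]$. If there is none, start the next round. Otherwise apply the predictor command of [1],
$$u(t)=\hat K_r\hat K_x\Big(e^{\hat A\hat\tau}x(t)+\int_{-\hat\tau}^0e^{-\hat A\eta}\hat Bu(t+\eta)\,d\eta\Big)+\hat K_rr(t).$$
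Start the next round at the first integer time by which (20) has failed on a set of positive measure.

Suppose $i>\tau$. Then the true model fits. The only jump of $\dot x$ inside the fitting interval occurs at $T+i+\tau$ and equals $B$. So every fitting model has $\hat\tau=\tau$, $\hat B=B$ and $(\hat A-A)x=0$ on this interval. The jump of $x^{(j+1)}$ is $A^jB$, so controllability gives $\hat A=A$. Such a round never ends, and hence there is a last round.

In the last round, $u$ jumps at $T+i$ and is continuous after $T+2i$. Let $t^*$ be its last jump. The last jump of $\dot x$ occurs at $t^*+\tau$ by (1), and at $t^*+\hat\tau$ by (20). Thus $\hat\tau=\tau$.

By (20), the predictor equals $x(t+\tau)$. Therefore $x$ satisfies (3) for $t\ge T+2i+\tau$, which proves the claims. ∎

## V. PERFORMANCE LIMITS

Assumptions 1 and 2 hold throughout this section.

### A. Necessity of the plant condition

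**Theorem 2.** *Suppose that a compensatory pilot, possibly designed for the given plant, almost surely keeps $x$ bounded and achieves $z\to0$. Suppose it does so for zero initial input, every $x(0)$ and every $r\in\bigcap_p\mathcal R_p$. Then the plant is admissible.*

*Proof.* By Fubini's theorem, the hypothesis also applies to random $r$ and $x(0)$ that are independent of the seed. Let $\chi_1,\chi_2,\dots$ be fair signs, independent of each other and of the seed.

*Zeros.* Suppose $b(s_0)=0$ with $\operatorname{Re}s_0\ge0$. Then $y=(D-s_0)\psi$, where $\psi(t)$ is a complex linear function of $x(t)$ and is therefore bounded.

If $s_0=\mathrm i\omega$, the time average of $e^{-\mathrm i\omega t}y(t)$ tends to zero. For $r=\cos\omega t$, the corresponding average for $y_m$ has a nonzero limit, because $G(\mathrm i\omega)\ne0$. This contradicts $z\to0$.

If $\operatorname{Re}s_0>0$, boundedness gives
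$$\psi(t)=-\int_0^\infty e^{-s_0\eta}y(t+\eta)\,d\eta.$$
Take a smooth $\phi$, supported in $[0,1]$, whose Laplace transform satisfies $\hat\phi(s_0)\ne0$. Let $r(t)=\sum_j\chi_j\phi(t-j^2)$. Then $z\to0$ implies
$$\psi(j^2)+\chi_jG(s_0)\hat\phi(s_0)\to0.$$
However, $\psi(j^2)$ is independent of $\chi_j$. The left side therefore has modulus at least $|G(s_0)\hat\phi(s_0)|>0$ with probability at least $1/2$. This is a contradiction.

*Poles.* Suppose $Av=s_0v$, with $v\neq0$, $s_0\ne0$ and $\operatorname{Re}s_0\ge0$. Since $Cv\ne0$ and $S(s_0)\ne0$, we may normalize $v$ so that $S(s_0)Cv=1$.

If $\operatorname{Re}s_0=0$, compare the data $x(0)=0$, $r=0$ with the data $x(0)=\operatorname{Re}v$, $r=\operatorname{Re}(Cve^{s_0t})$. For every seed, they produce the same display and input. Their errors $z$ differ by $\operatorname{Re}e^{s_0t}+o(1)$, so they cannot both tend to zero.

If $\operatorname{Re}s_0>0$, take a smooth $\phi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Set
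$$x(0)=\sum_j\chi_j\operatorname{Re}(e^{-s_0j^2}v),\qquad r(t)=\sum_j\chi_j\phi(t-j^2)\operatorname{Re}\big(Cve^{s_0(t-j^2)}\big).$$
This reference and all its derivatives are bounded. Reversing $\chi_j$ leaves $e$ and $u$ unchanged on $[0,j^2]$, but changes $z(j^2)$ by $\pm2+o(1)$. Thus $\mathbb P(|z(j^2)|\ge1/2)\ge1/2$ for large $j$, again a contradiction. ∎

### B. Necessity of randomization

**Theorem 3.** *For any plant $Y$, no deterministic compensatory pilot keeps $x$ and $u$ bounded and achieves $z\to0$ on both $Y$ and $2Y$, for zero initial data and all $r\in\mathcal R_\nu$.*

*Proof.* Suppose that one does. Run it on $Y$ with $r=\sin t$, and let $y$ be the output. Since $x$ and $u$ are bounded, $r+y\in\mathcal R_\nu$.

Now run it on $2Y$ with reference $r+y$. The same display and input solve this loop, and its output is $2y$. Since $y=Gr+o(1)$, its model following error is
$$2y-G(r+y)=SGr+o(1).$$
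This does not tend to zero, because $S(\mathrm i)G(\mathrm i)\ne0$. ∎

### C. Optimality of the rate

We need a lower bound on the probability of a shifted event. Let $\xi_{jl}$, with $0\le j<J$ and $l\ge0$, be independent with density
$$f(\xi)=\tfrac{15}{16}(1-\xi^2)^2,\qquad|\xi|<1.$$
The variables with first index $j$ form block $j$. The probability space may also contain an independent auxiliary variable. Let the shifts $\mu_{jl}$ depend only on this variable and on the blocks before $j$, with $\sum_l\mu_{jl}^2<\infty$.

**Lemma 4.** *For each $\alpha>0$ there is a constant $C_\alpha$ with the following property. Let $Q\ge1$, and let $\Omega_0$ be an event of probability at least $2\alpha$ on which*
$$\sum\mu_{jl}^2\le Q,\qquad\sup|\mu_{jl}|\le1/(C_\alpha Q). \tag{21}$$
*Suppose that the shift $\xi\mapsto\xi+\mu$ maps a point of $\Omega_0$ into an event $\Omega$ whenever all shifted coordinates lie in $(-1,1)$. Then $\mathbb P(\Omega)\ge\alpha e^{-C_\alpha Q}$.*

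*Proof.* Set the shifts to zero from the first block at which the accumulated shifts would violate (21). This preserves their dependence on earlier blocks only, and it changes nothing on $\Omega_0$. We may therefore assume (21) everywhere. Define
$$\Lambda=\prod_j\prod_l\frac{f(\xi_{jl}+\mu_{jl})}{f(\xi_{jl})}.$$
For one block and a fixed shift, the product is the limit of the likelihood ratios. It is therefore the density of the absolutely continuous part of the law of $\xi-\mu$ with respect to the law of $\xi$. Integrating the blocks in reverse order gives
$$\mathbb P(\Omega)\ge\mathbb E[\mathbf 1_\Omega(\xi+\mu)\Lambda]\ge\mathbb E[\mathbf 1_{\Omega_0}\Lambda].$$

For a single coordinate, let $w=1-|\xi|$ and $\varphi=\log f$. Taylor's formula gives
$$\varphi(\xi+\mu)-\varphi(\xi)\ge\mu\varphi'(\xi)-8\mu^2/w^2\qquad\text{if }|\mu|\le w/2.$$
Also $\mathbb E\varphi'(\xi)=0$, $|\varphi'(\xi)|\le2/w$, $\mathbb Ew^{-2}<\infty$, and $\mathbb P(w<\eta)\le c\eta^3$. Conditioning block by block, we obtain, with absolute constants,
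$$\mathbb P\big(w_{jl}<2|\mu_{jl}|\text{ for some }j,l\big)\le\frac c{C_\alpha},$$
$$\mathbb E\Big(\sum\mu_{jl}\varphi'(\xi_{jl})\Big)^2\le cQ,\qquad\mathbb E\sum\frac{\mu_{jl}^2}{w_{jl}^2}\le cQ.$$
For large $C_\alpha$, the inequalities of Chebyshev and Markov show that $\log\Lambda\ge-C_\alpha Q$ outside an event of probability at most $\alpha$. ∎

For an integer $p\ge1$, consider the plants
$$Y_g(s)=\frac{1+g\Delta(s)}{s+1}e^{-\tau s},\qquad\Delta(s)=(s+1)^{-p-2},\qquad0<g<1.$$
They are admissible and have relative degree one, so Theorem 1 applies to them for all $r\in\mathcal R_p$.

**Theorem 4.** *Fix $\tau$ and $p$. For every compensatory pilot, even one designed for this family, there are $g\in[\frac14,\frac12]$ and $r\in\mathcal R_p$ such that, for the plant $Y_g$ with zero initial data,*
$$\limsup_{t\to\infty}\frac{|y(t)-y_m(t)|}{(\log\log t/t)^{1/4}}>0\qquad\text{almost surely.}$$

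*Proof.* **Step 1** We choose a random plant and reference. Let $\mathcal A$ be the commutative Banach algebra of causal convolution operators whose kernel is a multiple of the unit impulse plus an $L^1$ function. It contains $G$ and $\Delta$, and $\|\Delta\|=1$. Define in $\mathcal A$
$$H_g=\exp\big(G\log(1+g\Delta)\big),\qquad\Delta_g=\Delta(1+g\Delta)^{-1}.$$
Let $g$ be uniform on $[\frac14,\frac34]$, and let $\xi_{jl}$, $j,l\ge0$, have density $f$. These variables and the seed are all independent. On $[j\tau,(j+1)\tau)$, set
$$X(t)=\sum_{l\ge0}(1+l)^{-5/4}\xi_{jl}\cos\frac{\pi l(t-j\tau)}{\tau},$$
so that $|X|\le5$. The reference is
$$r=H_g(s+1)^{-p}(\Gamma\sin t+X)\in\mathcal R_p. \tag{22}$$
The operator $P_g=S\Delta_gGH_g(s+1)^{-p}$ depends continuously on $g$, and $P_g(\mathrm i)\neq0$. Fix $\Gamma$ so that $\Gamma|P_g(\mathrm i)|-5\|P_g\|\ge2$ for all $g\in[\frac14,\frac34]$.

By Fubini's theorem, it suffices to prove that the event $\{g\le\frac12,\ z=o(\rho)\}$ has probability zero. Suppose that it has probability $3\alpha>0$. For any $\epsilon>0$, there are then $t_0$ and $z_0$ such that
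$$\Omega_0=\big\{g\le\tfrac12,\ \ \sup|z|\le z_0,\ \ |z(t)|\le\epsilon\rho(t)\text{ for all }t\ge t_0\big\}$$
has probability at least $2\alpha$. The constants $c$, $c_2$ and $c_3$ below do not depend on $\epsilon$, $t_0$ or $z_0$.

**Step 2** We change the plant without changing the display. For $g\le\frac12$ and $0<d\le\frac14$, replace $g$ by $g+d$ and $r$ by $r'=r+d\Delta_gy$. With the same seed, the same $e$ and $u$ solve the new loop. Its model following error is
$$z'=z+dS\Delta_gy. \tag{23}$$
Expanding the power series gives
$$H_{g+d}H_g^{-1}=\exp\big(G\log(1+d\Delta_g)\big)=1+dG\Delta_g+d^2G\Delta_gV,\qquad\|V\|\le c.$$
Using $y=Gr+z$, it follows that $r'$ has the form (22), with parameter $g+d$ and with $X$ replaced by $X'$, where
$$X'-X=(s+1)^{-2}H_{g+d}^{-1}(1+g\Delta)^{-1}\big(dz-d^2Vy_m\big). \tag{24}$$
The term of first order in $d$ contains only $z$. This is the purpose of $H_g$: a pilot that follows the model closely learns little about $g$.

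**Step 3** We bound the resulting shift of the coefficients. Write the cosine coefficients of $X'-X$ on block $j$ as $(1+l)^{-5/4}\mu_{jl}$. Both $z(t)$ and $y_m(t)$ depend on $r$ only up to time $t-\tau$. Hence $\mu_{jl}$ depends only on $g$, the seed and the earlier blocks.

Two integrations by parts give
$$|\mu_{jl}|\le c(1+l)^{-3/4}\|X'-X\|_{H^2(j\tau,(j+1)\tau)},$$
where $H^2$ is the Sobolev space. By (24) and Young's inequality, on $\Omega_0$,
$$\sum_{j<J}\sum_l\mu_{jl}^2\le c\Big(d^2\int_0^{J\tau}z^2\,dt+d^4J\Big),\qquad\sup|\mu_{jl}|\le c(1+z_0)d. \tag{25}$$

**Step 4** We construct disjoint events. We have $S\Delta_gy=S\Delta_gz+P_g(\Gamma\sin t+X)$. The first term tends to zero uniformly on $\Omega_0$. By the choice of $\Gamma$, for all large $t$ and uniformly on $\Omega_0$,
$$1\le\max_{[t-2\pi,t]}|S\Delta_gy|\le c_2. \tag{26}$$
Fix an integer $N_0\ge(8c_2)^4$, and define
$$t_k=N_0^k\tau,\qquad I_k=[t_k-2\pi,t_k],\qquad d_k=8\epsilon\rho(t_k).$$
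Choose $k'$ so that the following hold for all $k\ge k'$: (26) holds at $t_k$, $d_k\le\frac14$, $c_2d_{k+1}\le d_k/4$, and $\max_{I_k}|z|\le d_k/4$ on $\Omega_0$. The events
$$\Omega_k=\Big\{\max_{I_k}|z|\ge\tfrac34d_k,\quad\max_{I_j}|z|\le\tfrac12d_j\ \text{ for }k'\le j<k\Big\},\qquad k\geq k',$$
are pairwise disjoint.

Apply the change of Step 2 with $d=d_k$, shifting only the blocks before $t_k$. By causality, (23) holds on $[0,t_k]$. By (26), every point of $\Omega_0$ whose shifted coordinates lie in $(-1,1)$ is mapped into $\Omega_k$.

**Step 5** We show that the probabilities of these events have an infinite sum. On $\Omega_0$,
$$\int_0^{t_k}z^2\,dt\le z_0^2t_0+c\epsilon^2\sqrt{t_k\log\log t_k}.$$
For large $k$, the sum in (25) is therefore at most $Q_k=c_3\epsilon^4\log k$. The largest shift is $O(d_k)=o(1/Q_k)$.

Apply Lemma 4, with $g$, the seed and the unshifted blocks as the auxiliary variable. Take $\Omega$ to be the set of points with $g\le\frac12$ that lie in $\Omega_k$ after $g$ is increased by $d_k$. Since $g$ is uniform,
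$$\mathbb P(\Omega_k)\ge\mathbb P(\Omega)\ge\alpha\,k^{-C_\alpha c_3\epsilon^4}$$
for all large $k$. The number $\alpha$ does not depend on $\epsilon$, so we may choose $\epsilon$ with $C_\alpha c_3\epsilon^4\le1$. Then $\sum_k\mathbb P(\Omega_k)=\infty$, which is impossible for disjoint events. ∎

## VI. SUMMARY

A single randomized pilot attains the exact crossover model from the error display, without knowing the plant, its order or its delay. Among minimal, strictly proper, time invariant plants whose delay keeps the crossover model stable, it succeeds for exactly those that are minimum phase and stable apart from integrators. For every fixed reference in $\mathcal R_\nu$, the error is almost surely $O((\log\log t/t)^{1/4})$. Over this class, the order cannot be improved and randomization cannot be removed. The results describe what an idealized operator can achieve. They have not been compared with human data.
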